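# A Continuity Barrier for the Implicit Bias of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu and Zhu (2022) showed that adversarial training of homogeneous networks is biased toward maximizing the margin of the adversarial examples, provided the attack is scale invariant and locally Lipschitz in the weights. We show that continuity of the attack prevents this bias from becoming a general robustness guarantee, however much computation the attack uses.

For polynomially wide two-layer ReLU networks, on any dataset and in any $\ell_p$ norm, continuous attacks can lower the optimal margin exactly as far as *fixed* perturbations can. We then construct an $\ell_\infty$ dataset of $n$ points with the following property, at any fixed depth and sufficiently large polynomial width. For every continuous attack that never raises an example's margin, every network within a constant factor of the optimal attacked margin is robust on only an $O(n^{-1/9})$ fraction of each class. With the exact attack and depth at least three, the near-optimal networks are robust on every example.

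Finally, consider high-dimensional Gaussian data, any $p\ne2$, and a radius that is a large enough constant fraction of the largest feasible one. If training converges in direction, with growing norm and positive attacked margin, to a point where the attack is continuous, then the limit is robust on at most $n/2+O(1)$ examples.

## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) aims to solve

$$\min_W\ \frac1n\sum_{i=1}^n\ \max_{\|\delta\|_p\le\epsilon}\ell\big(y_if(x_i+\delta;W)\big).\tag{1}$$

In practice the inner maximum is replaced by the output $\delta_i(W)$ of an attack. For linear predictors the maximum has a closed form, and Li et al. (2020) identified the resulting implicit bias. Lyu and Zhu (2022) treated homogeneous deep networks. Their Theorem 5 assumes that $\delta_i$ is scale invariant and locally Lipschitz. It concludes that, once the adversarial examples are fitted, the limit directions of gradient flow are KKT directions of

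$$\min_W\ \tfrac12\|W\|_2^2\quad\text{s.t.}\quad y_if\big(x_i+\delta_i(W);W\big)\ge1\quad\text{for all } i.\tag{2}$$

Problem (2) constrains one point in each perturbation ball. That point moves with $W$, so one might hope that a well-designed attack protects the whole ball.

Earlier negative results leave room for this hope. Vardi et al. (2022) and Frei et al. (2023) proved that the implicit bias of *standard* training of two-layer networks can be non-robust. Wong et al. (2020) and Andriushchenko and Flammarion (2020) studied catastrophic overfitting, in which a network fits a single-step attack but has almost no robust accuracy. Charles et al. (2019) showed that adversarial training of linear models can be slow when the learner is a worst-case empirical risk minimizer. On the positive side, Haldar and Song (2023) studied approximating the ideal attack by a neural network. We know of no earlier lower bound that covers every attack allowed in (2).

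### 1.1 Our contribution

We address two questions. First, *can some continuous attack make the solutions of (2) robust?* Second, *can training with such an attack converge to a robust network, even a suboptimal one?*

**Theorem 1** (Informal). *There is an $\ell_\infty$ dataset with disjoint balls for the two classes on which the following holds for wide ReLU networks of fixed depth. For every continuous attack that never raises an example's margin, every approximate solution of (2) is non-robust on almost all examples of both classes.*

So even strengthening the KKT conclusion to global optimality would not give robustness. The proof rests on a minimax formula, valid for all datasets, which shows that against wide two-layer networks a continuous attack gains nothing from seeing the weights.

For the second question we use random Gaussian data and any $p\neq2$. At a large enough radius, a run that fits its adversarial examples with positive normalized margin can have a robust limit only if the perturbations of some example have $\Omega(n)$ accumulation points. A convergent run with a continuous attack has one per example. This holds for every depth, width and initialization.

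Both results extend to discontinuous attacks that have few limiting outputs near each parameter.

**Organization.** Section 2 fixes the setting. Section 3.1 treats the margin problem and Section 3.2 treats the limits of training. Section 4 concludes. The longer proofs are in Appendices A and B.

## 2 Preliminaries

**Notations.** The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and $B_i=\{z:\|z-x_i\|_p\le\epsilon\}$. A function $f$ is *robust on example $i$* if $y_if>0$ throughout $B_i$. We write $\Delta$ for the smallest $\ell_p$ distance between oppositely labelled examples. Opposite balls are disjoint exactly when $\epsilon<\Delta/2$.

With $\sigma(t)=\max\{t,0\}$, a ReLU network of depth $L\ge2$ is

$$f(x;W)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots).$$

The normalized parameters form the compact set $\Theta=\{W:\|W_l\|_F=1\text{ for all }l\}$.

**Definition 1** (Attack and multiplicity). *An attack $A$ assigns a nonempty finite set $A_i(W)\subset B_i$ to each $W\in\Theta$ and each $i$. It is extended to parameters with nonzero layers by scale invariance. Let $\bar A_i(W)$ be the set of all limits of sequences $z_t\in A_i(W_t)$ with $W_t\to W$. The multiplicity of $A$ at $W$ is $\max_i|\bar A_i(W)|$. The multiplicity of $A$ is the supremum of this over $W$.*

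A single-valued attack that is continuous on $\Theta$ has multiplicity one. This includes every attack satisfying Definition 1 and Assumption 2 of Lyu and Zhu. One example is PGD with any number of steps, run with finite-difference gradients and a smoothed sign. Taking the worst of $k$ continuous attacks gives multiplicity at most $k$. An attack may depend on the whole dataset and need not be efficient.

The normalized attacked margin and its optimal value are

$$\gamma_A(W)=\min_i\min_{z\in A_i(W)}y_if(z;W)\quad(W\in\Theta),\qquad\gamma_A^*=\sup_{W\in\Theta}\gamma_A(W).$$

When $\gamma_A^*>0$, the AM–GM inequality shows that the infimum of $\|W\|_2^2$ in (2) is $L(\gamma_A^*)^{-2/L}$. It also shows that a feasible point whose norm is within a factor $c$ of optimal has normalized margin at least $c^{-L}\gamma_A^*$.

**Assumption 1** (The attack does not help). $\min_{z\in A_i(W)}y_if(z;W)\le y_if(x_i;W)$ for all $i$ and $W$.

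**Remark.** Lyu and Zhu state this inequality at the start of their Section 3.2. Any attack satisfies it after $x_i$ is added to $A_i(W)$, which raises the multiplicity by at most one. Only Theorem 3 and its corollary use it.

## 3 Main results

### 3.1 The adversarial margin problem

Let $\mathcal H=\{\pm\sigma(\langle u,\cdot\rangle):\|u\|_2=1\}$. The functions computed by normalized two-layer networks of arbitrary finite width form the convex hull of $\mathcal H$. For nonempty finite sets $Z_i\subset B_i$, define

$$\gamma(Z)=\max_{f\in\operatorname{conv}\mathcal H}\ \min_i\min_{z\in Z_i}y_if(z),\qquad\Gamma_k=\inf_{Z:\ |Z_i|\le k}\gamma(Z).$$

By Carathéodory's theorem, the maximum is attained with at most $nk+1$ neurons when all $|Z_i|\le k$. Thus $\Gamma_k$ is the ordinary maximum margin against an adversary who must fix $k$ perturbations per example *before* seeing the network. Put

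$$w_k=\big(nk(d+1)+1\big)(nk+1).$$

**Theorem 2** (Fixed perturbations are optimal). *For any dataset, any $p\in[1,\infty]$ and any $\epsilon>0$, two-layer ReLU networks of width at least $w_k$ satisfy*

$$\inf_{A\text{ of multiplicity}\le k}\gamma_A^*=\Gamma_k,$$

*and attacks that do not depend on $W$ approach the infimum. For any depth $L\ge2$ with all hidden widths at least $w_k$, every attack of multiplicity at most $k$ has $\gamma_A^*\ge2^{-(L-1)/2}\,\Gamma_k$.*

**Remark.** On convex strategy sets, the principle that a continuous response is no better than a fixed move is classical (Browder, 1968; Fan, 1972; Aubin, 1979). The convex description of two-layer networks is also standard (Bach, 2017; Wei et al., 2019). Our proof carries the principle to the non-convex parameter set of a network of polynomial width, and it allows discontinuities.

We now give a dataset on which $\Gamma_k$ is far larger than the *clean* margin of any robust network.

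**Definition 2** (The dataset $\mathcal D(m,N)$, for $2\le m\le N$). *There are $m$ positive examples $x_a^+$ and $N$ negative examples $x_b^-$. The coordinates are indexed by $0$ and by the pairs in $[m]\times[N]$. Coordinate $0$ of every example is $R=10\sqrt{mN}$, and*

$$x_a^+(a',b')=\begin{cases}3&a'=a\\-1&a'\ne a,\end{cases}\qquad x_b^-(a',b')=\begin{cases}-3&b'=b\\1&b'\ne b.\end{cases}$$

*We take $p=\infty$ and $\epsilon=2$, and denote the balls by $B_a^+$ and $B_b^-$.*

The data and $\epsilon$ may be rescaled together so that $\|x_i\|_2\le1$. The key property is

$$x_a^+-x_b^-\ \text{ equals }6\text{ at coordinate }(a,b)\text{ and lies in }[-2,2]\text{ at all others.}\tag{3}$$

In particular $\epsilon=\Delta/3$. Coordinate $(a,b)$ is at least $1$ on $B_a^+$ and at most $-1$ on $B_b^-$.

**Lemma 1** (Fixed perturbations are cheap to fit). *On $\mathcal D(m,N)$ with $N=m^9$ and $k\le m$, we have $\Gamma_k\ge1/(128\sqrt{kN})$.*

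**Lemma 2** (A large clean margin excludes robustness). *On $\mathcal D(m,N)$, suppose $W\in\Theta$ satisfies $y_if(x_i;W)\ge\gamma>0$ for all $i$. Then $f(\cdot;W)$ is robust on at most a fraction $16/(\gamma^2mN)$ of each class.*

**Theorem 3** (All near-optimal networks are non-robust). *Consider $\mathcal D(m,m^9)$ and ReLU networks of depth $L\ge2$ with all hidden widths at least $w_k$. Let $A$ be any attack of multiplicity at most $k$ that satisfies Assumption 1, and let $0<\alpha\le1$. Then every $W\in\Theta$ with $\gamma_A(W)\ge\alpha\gamma_A^*$ is robust on at most a fraction*

$$\frac{2^{L+17}\,k}{\alpha^2\,m}$$

*of each class. If instead $A$ is an exact attack and $L\ge3$, then every $W\in\Theta$ with $\gamma_A(W)\ge\alpha\gamma_A^*$ is robust on all examples.*

Here an exact attack is one that returns a minimizer of $y_if(\cdot;W)$ on $B_i$.

**Remark.** The dataset is chosen before the attack. Since $n=m+m^9$, the bound tends to zero for fixed $L$ and $\alpha$ whenever $k=o(n^{1/9})$. These networks classify all clean examples and all of the attack's outputs correctly, so they overfit catastrophically. We have not optimized the constants or the exponent.

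The theorem also applies to the flow studied by Lyu and Zhu, in which the attack is differentiated.

**Corollary 1.** *In the setting of Theorem 3, let $A_i(W)=\{x_i+\delta_i(W)\}$ with $\delta_i$ Lipschitz on $\Theta$. Suppose that $q_i(W)=y_if(x_i+\delta_i(W);W)$ admits a chain rule in the sense of Lyu and Li (2020), as it does when $\delta_i$ is semialgebraic. Then, from a nonempty open set of initializations, gradient flow on $\mathcal L=\sum_ie^{-q_i}$ has $\mathcal L\to0$ and is at all times robust on at most a fraction $2^{L+19}/m$ of each class.*

### 3.2 The limits of adversarial training

Training may end far from the optimum of (2). We next bound the robustness of such limits for the usual algorithm, which holds the adversarial examples fixed when it differentiates.

**Additional definitions.** We allow any model

$$f(x;W)=g(W_1x,\theta),\qquad W=(W_1,\theta),\tag{4}$$

where $g$ is locally Lipschitz and positively homogeneous of degree $L\ge1$. This covers ReLU networks with a fully connected first layer, with or without first-layer biases and pooling. A *run* is a sequence

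$$W(t+1)=W(t)+\sum_i\sum_{z\in Z_i(t)}\lambda_{i,z}(t)\,y_i\,\big(\xi_{i,z}(t)z^T,\ \zeta_{i,z}(t)\big).\tag{5}$$

Here $Z_i(t)\subset B_i$ is finite, $\lambda_{i,z}(t)\ge0$, and $(\xi_{i,z}(t),\zeta_{i,z}(t))$ is a Clarke subgradient of $g$ at $(W_1(t)z,\theta(t))$. This includes Algorithm 1 of Lyu and Zhu with any decreasing loss, step sizes and minibatches.

A run is *fitting* if $\|W(t)\|_2\to\infty$ and there is $\gamma>0$ such that $y_if(z;W(t))\ge\gamma\|W(t)\|_2^L$ for all large $t$, all $i$ and all $z\in Z_i(t)$. Let $Z_i^\infty$ be the set of accumulation points of sequences $z_t\in Z_i(t)$ as $t\to\infty$.

Suppose the examples come from a scale invariant attack and $W(t)/\|W(t)\|_2$ converges to a point of multiplicity at most $k$. Then $|Z_i^\infty|\le k$.

**Lemma 3** (Rank of the limit). *In a fitting run, every limit point $\bar W$ of $W(t)/\|W(t)\|_2$ has the rows of $\bar W_1$ in the span of $\bigcup_iZ_i^\infty$.*

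**Theorem 4** (Limits on random data). *Fix $p\in[1,\infty]$ with $p\ne2$. There is $\rho_p<1$, with $\rho_\infty=1/\sqrt2$, such that each $\rho\in(\rho_p,1)$ admits constants $C,K$ with the following property. Let $n$ be even and $d\ge n^K$. Draw the $x_i$ independently from $\mathcal N(0,I_d)$, label the first half positive and the rest negative, and set $\epsilon=\rho\Delta/2$. With probability $1-o(1)$ as $n\to\infty$:*

1. *Every matrix $U$ maps at most $C\operatorname{rank}U$ pairs of oppositely labelled balls to disjoint sets.*
2. *For every model (4), every $k$, and every fitting run with $|Z_i^\infty|\le k$ for all $i$, each limit point of $W(t)/\|W(t)\|_2$ is robust on at most $n/2+2Ck$ examples.*

Robust models of the form (4) exist here. Choose an affine function $h_{ab}$ that is positive on $B_a^+$ and negative on $B_b^-$, and take $\max_a\min_bh_{ab}$. Yet with $k=1$, the limit beats a constant classifier on only $O(1)$ examples.

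**Remark 1.** It is well known that first-layer updates lie in the span of the inputs, and Melamed et al. (2023) used this to obtain adversarial examples for standard training. Forcing two balls to collide under the first layer is the method of Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025). Their width lower bounds are at most $n$, so they do not exclude the rank $n$ allowed by Lemma 3. Part 1 gives a bound of order $n^2$ on random data. It fails for $p=2$, where projecting onto the span of the data keeps all opposite balls disjoint.

**Remark 2.** FGSM and $\ell_\infty$-PGD from a fixed start take finitely many values. Theorem 4 says that a fitting run with either attack can converge to a robust network on these data only if it keeps switching among $\Omega(n)$ perturbations of some example forever. A robust limit must therefore lie at a discontinuity of the attack.

On the balanced version of our explicit dataset, the order $k=\Theta(n)$ is tight within the class (4).

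**Proposition 1.** *On $\mathcal D(m,m)$, where $n=2m$, a fitting run with $|Z_i^\infty|\le k$ can have a limit direction that is robust on all examples only if $k\ge n/12$. With $k=n/2$ fixed perturbations per example, gradient descent on a max–min pooling network has such a limit from a suitable initialization.*

## 4 Conclusion

Continuity of the attack restricts what adversarial training can achieve. For wide two-layer networks it reduces the attack's effect on the optimal margin to that of a fixed perturbation of the data. Under $\ell_\infty$ perturbations it can force all near-optimal networks to be non-robust on almost every example. An implicit bias theorem that guarantees robustness on general separated data must therefore allow attacks with many limiting outputs.

Two cases remain open. For $p=2$ we prove the formula of Theorem 2 but no failure of robustness. Our results also do not show that unsmoothed or randomized PGD fails, since these attacks can have many limiting outputs.

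## A Proofs of Section 3.1

### A.1 Proof of Theorem 2

Consider two layers first. A convex combination $\sum_j\alpha_js_j\sigma(\langle u_j,\cdot\rangle)$, with $s_j=\pm1$, is realized in $\Theta$ by rows $\sqrt{\alpha_j}\,u_j$ and output weights $s_j\sqrt{\alpha_j}$. Hence the constant attack $A_i\equiv Z_i$ has $\gamma_A^*=\gamma(Z)$, and the infimum is at most $\Gamma_k$.

For the reverse inequality, fix $A$ of multiplicity at most $k$ and fix $\eta>0$. We construct $W\in\Theta$ with $\gamma_A(W)\ge\Gamma_k-\eta$.

**Step 1: encode the attack continuously.** Cover each $B_i$ by finitely many closed cells of Euclidean diameter at most $\eta$, so that each point lies in at most $d+1$ cells of that cover. The closed barycentric stars of a fine triangulation, intersected with $B_i$, have this property. Index the cells of all the covers by $v\in V$, and let $i(v)$ be the example to which the cell $C_v$ belongs. Define

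$$F_v=\{W\in\Theta:\bar A_{i(v)}(W)\cap C_v\ne\emptyset\}.$$

The graph of $\bar A_i$ is compact, so $F_v$ is compact. Discard the indices with $F_v=\emptyset$.

Call a nonempty $T\subset V$ a *face* if $\bigcap_{v\in T}F_v\neq\emptyset$. By the multiplicity bound, a face has at most $D=nk(d+1)$ elements.

For a nonempty $T$ that is not a face, $\max_{v\in T}\operatorname{dist}(W,F_v)$ has a positive minimum on $\Theta$. Choose $r>0$ below all these minima. Define a continuous map $\Phi:\Theta\to[0,1]^V$ by

$$\Phi_v(W)=\max\{0,\ 1-\operatorname{dist}(W,F_v)/r\}.$$

By the choice of $r$, every nonempty subset of the support of $\Phi(W)$ is a face.

**Step 2: choose a network for each face.** For a face $T$, pick $W^T\in\bigcap_{v\in T}F_v$. Each $\bar A_i(W^T)$ has at most $k$ points. So some $f_T\in\operatorname{conv}\mathcal H$ with $nk+1$ neurons satisfies $y_if_T\ge\Gamma_k$ on $\bar A_i(W^T)$ for all $i$. Since $f_T$ is 1-Lipschitz,

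$$y_{i(v)}f_T\ge\Gamma_k-\eta\quad\text{on }C_v,\text{ for every }v\in T.\tag{6}$$

Let $P_T$ be parameters for $f_T$ whose two layers have unit norm. Fix one more normalized parameter $P_0$ of the same size.

**Step 3: interpolate with few neurons.** We use level sets, as in the Lovász extension. For $h\in[0,1]^V$ and a face $T$, let

$$\lambda_T(h)=\max\Big\{0,\ \min_{v\in T}h_v-\max_{v\notin T}h_v\Big\},$$

where an empty maximum is $0$. This continuous function is the length of the set of $t\in[0,1)$ with $\{v:h_v>t\}=T$. Hence $\sum_T\lambda_T(h)\le1$. Level sets are nested, so at most one face of each size has $\lambda_T(h)>0$.

Define a network $\Psi(h)$ with $D+1$ blocks of $nk+1$ neurons, and set any remaining neurons to zero. The parameters of block $j\in[D]$ and of block $0$ are, respectively,

$$\sum_{\text{faces }T:\ |T|=j}\sqrt{\lambda_T(h)}\,P_T\qquad\text{and}\qquad\Big(1-\sum_T\lambda_T(h)\Big)^{1/2}P_0.$$

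The first sum has at most one nonzero term. Therefore $\Psi$ is a continuous map into $\Theta$. When $\sum_T\lambda_T(h)=1$, the network $\Psi(h)$ computes $\sum_T\lambda_T(h)f_T$.

**Step 4: take a fixed point.** Brouwer's theorem gives $h\in[0,1]^V$ with $h=\Phi(\Psi(h))$. Put $W=\Psi(h)$ and $T^*=\{v:W\in F_v\}$. The set $T^*$ is nonempty, and $h_v=1$ on it.

For every $t\in[0,1)$, the set $\{v:h_v>t\}$ contains $T^*$ and is a face by Step 1. So $f(\cdot;W)$ is a convex combination of functions $f_T$ with $T\supset T^*$. Every $z\in A_i(W)$ lies in a cell $C_v$ with $i(v)=i$ and $v\in T^*$. By (6), $y_if(z;W)\ge\Gamma_k-\eta$. Letting $\eta\to0$ proves the formula.

**Greater depth.** For $L\ge3$, map a normalized two-layer parameter $(W_1,c^T)$ to

$$\Big(W_1,\ \tfrac1{\sqrt2}\begin{pmatrix}c^T\\-c^T\end{pmatrix},\ \tfrac1{\sqrt2}I_2,\ \dots,\ \tfrac1{\sqrt2}I_2,\ \tfrac1{\sqrt2}(1,-1)\Big),$$

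padded with zeros. This map is continuous, preserves normalization, and multiplies the output by $2^{-(L-1)/2}$. Composing $A$ with it gives a two-layer attack of multiplicity at most $k$, to which the formula applies. ∎

### A.2 Proof of Lemma 1

Fix sets $Z_i\subset B_i$ of size at most $k$. The chosen positive points span a subspace of small dimension. We use one function to detect distance from that subspace and another to separate points within it.

**Reduction to neurons with biases.** Write $z=(z_0,\bar z)$ and $u(z)=R\bar z/z_0$. Since $R\ge10$, on every ball we have $z_0/R\in[4/5,6/5]$ and $\|u(z)\|_2\le\frac54\cdot5\sqrt{mN}\le R$. Moreover,

$$\frac{z_0}R\,\sigma\big(\langle w,u(z)\rangle+\beta\big)=\sigma\big(\langle w,\bar z\rangle+\beta z_0/R\big).$$

Give the term $c\,\sigma(\langle w,u\rangle+\beta)$ the *cost* $|c|(\|w\|_2+|\beta|/R)$, and extend costs to sums and expectations.

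Suppose $F$ has cost at most $\kappa$ and $y_iF(u(z))\ge1$ for all $z\in Z_i$. On these finitely many points, $z_0F(u(z))/(R\kappa)$ agrees with an element of $\operatorname{conv}\mathcal H$, because the evaluation vectors of $\operatorname{conv}\mathcal H$ form a compact convex set containing $0$. Hence $\gamma(Z)\ge4/(5\kappa)$.

**Geometry.** Let $P$ and $Q$ be the images under $u$ of the chosen positive and negative points. Put $M=mk$, so that $|P|\le M$ and $|Q|\le kN$. Points of $P$ and $Q$ are at distance at least $2\cdot\frac56>\sqrt2$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}P$. Let $\Pi'$ be the orthogonal projection onto $\operatorname{span}\{q-\Pi q:q\in Q\}$. For $v\in P$ and $q\in Q$,

$$2<\|q-v\|_2^2=\|\Pi q-v\|_2^2+\|\Pi'q\|_2^2.$$

So every $q\in Q$ satisfies at least one of the following:

- (i) $\|\Pi'q\|_2\ge1$;
- (ii) $\|\Pi q-v\|_2\ge1$ for all $v\in P$.

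**The two functions.** Let $G$ be a standard Gaussian vector in $\mathbb R^{mN}$. The function

$$F_1(u)=\sqrt{\pi/2}\ \mathbb E|\langle\Pi'G,u\rangle|=\|\Pi'u\|_2$$

vanishes on $P$ and is at least $1$ in case (i). Its cost is at most $\sqrt{2\pi}\,\mathbb E\|\Pi'G\|_2\le\sqrt{2\pi kN}$.

Next define

$$\psi_G(t)=\max\Big\{0,\ 1-2M\min_{v\in P}|t-\langle\Pi G,v\rangle|\Big\},\qquad F_2(u)=\mathbb E\,\psi_G(\langle\Pi G,u\rangle).$$

Then $0\le F_2\le1$, and $F_2=1$ on $P$. In case (ii),

$$F_2(q)\le\sum_{v\in P}\Pr\Big(|\langle G,\Pi q-v\rangle|\le\frac1{2M}\Big)\le\frac1{\sqrt{2\pi}}<\frac12.$$

The function $\psi_G$ is piecewise linear and compactly supported. It has at most $M$ peaks, and its slopes lie in $\{0,\pm2M\}$. Thus $\psi_G(t)=\sum_jc_j\sigma(t-t_j)$ with $\sum_j|c_j|\le8M^2$ and $|t_j|\le R\|\Pi G\|_2+\frac12$. Since $\mathbb E\|\Pi G\|_2\le\sqrt M$, the cost of $F_2$ is at most $24M^{5/2}$.

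**Combination.** The function $F=4F_2-3-2F_1$ equals $1$ on $P$ and is at most $-1$ on $Q$. As $k\le m$ and $N=m^9$, we have $M^{5/2}\le\sqrt{kN}$. The cost of $F$ is therefore at most

$$96M^{5/2}+3/R+2\sqrt{2\pi kN}\le102\sqrt{kN}.$$

This gives $\gamma(Z)\ge4/(510\sqrt{kN})\ge1/(128\sqrt{kN})$. ∎

### A.3 Proof of Lemma 2

Write $f=f(\cdot;W)$, and let $e_{ab}$ be the basis vector of coordinate $(a,b)$. All layers have unit Frobenius norm, so $|f(x)-f(x')|\le\|W_1(x-x')\|_2$. By (3),

$$x_a^+-4e_{ab}\in B_b^-\qquad\text{and}\qquad x_b^-+4e_{ab}\in B_a^+.$$

Suppose $f$ is robust on $x_b^-$. For every $a$ we have $f(x_a^+)\ge\gamma$ and $f(x_a^+-4e_{ab})<0$, so $\|W_1e_{ab}\|_2\ge\gamma/4$. Symmetrically, robustness on $x_a^+$ gives the same bound for every $b$.

At most $16/\gamma^2$ columns of $W_1$ have norm at least $\gamma/4$. Robust negative examples account for disjoint sets of $m$ such columns. Robust positive examples account for disjoint sets of $N$ such columns. Both fractions are therefore at most $16/(\gamma^2mN)$. ∎

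### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $N=m^9$. The bound is trivial if $k>m$. Otherwise, Theorem 2 and Lemma 1 give

$$\gamma_A(W)\ge\gamma:=\frac{\alpha\,2^{-(L-1)/2}}{128\sqrt{kN}}.$$

By Assumption 1, the clean margin is also at least $\gamma$. Lemma 2 bounds the robust fraction of each class by $16/(\gamma^2mN)=2^{L+17}k/(\alpha^2m)$.

For an exact attack, $\gamma_A(W)>0$ is equivalent to robustness on all examples. It suffices to exhibit one robust network, since then $\gamma_A^*>0$. Write $z_{ab}$ for coordinate $(a,b)$ and take

$$f(z)=\sum_a\sigma\Big(\sum_b\big[\sigma(z_{ab})-5N\sigma(-z_{ab})\big]\Big)-\sum_b\sigma\Big(\sum_a\big[\sigma(-z_{ab})-5N\sigma(z_{ab})\big]\Big).$$

On every ball, $|z_{ab}|\le5$. On $B_a^+$ we have $z_{ab}\ge1$ for all $b$. So the $a$-th term of the first sum is positive and every term of the second sum vanishes. The argument on $B_b^-$ is symmetric.

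This network has depth three and hidden widths $2mN$ and $n$, both at most $w_k$. For greater depth, pass the two nonnegative sums through identity layers. ∎

*Proof of Corollary 1.* The $q_i$ are locally Lipschitz and homogeneous of degree $L$. For such outputs with a chain rule, Theorem 4.1 of Lyu and Li (2020) states the following. Once $\mathcal L<1$, gradient flow has $\mathcal L\to0$, and $\mu(W)=\log(1/\mathcal L(W))/\|W\|_2^L$ is nondecreasing.

Consider the open set $\{\mu>L^{-L/2}\gamma_A^*/2\}$. It contains $sW$ for large $s$ whenever $W\in\Theta$ has $\gamma_A(W)>\gamma_A^*/2$, so it is nonempty. Since $\gamma_A^*>0$, we have $\mathcal L<1$ on this set, and the flow never leaves it. On this set, AM–GM gives

$$\frac{\min_iq_i(W)}{\prod_l\|W_l\|_F}\ge L^{L/2}\mu(W)>\frac{\gamma_A^*}2.$$

Apply Theorem 3 with $k=1$ and $\alpha=1/2$. ∎

## B Proofs of Section 3.2

For a pair $e=(a,b)$ consisting of a positive and a negative example, write $\nu_e=x_a^+-x_b^-$. A matrix $U$ *separates* $e$ if $UB_a^+\cap UB_b^-=\emptyset$. Equivalently,

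$$\|\nu_e-v\|_p>2\epsilon\quad\text{for all }v\in\ker U.\tag{7}$$

### B.1 Proof of Lemma 3

Every Clarke subgradient $(\xi,\zeta)$ of $g$ at $(W_1z,\theta)$, with $z\in\bigcup_iB_i$, satisfies

$$\langle(\xi z^T,\zeta),W\rangle=Lf(z;W),\qquad\|\xi\|_2\le C_0\|W\|_2^{L-1},$$

for a constant $C_0$. These facts follow from homogeneity and local Lipschitz continuity at points of differentiability, and they pass to limits and convex hulls.

Let $\Lambda(t)=\sum_{i,z}\lambda_{i,z}(t)$. Taking the inner product of (5) with $W(t)/\|W(t)\|_2$ gives, for large $t$,

$$\|W(t+1)\|_2-\|W(t)\|_2\ge L\gamma\,\Lambda(t)\|W(t)\|_2^{L-1}.$$

Let $v$ be orthogonal to $\bigcup_iZ_i^\infty$, and let $\omega(t)$ be the largest value of $|\langle z,v\rangle|$ over the examples used at step $t$. Compactness of the balls gives $\omega(t)\to0$. For large $t$,

$$\|W_1(t+1)v-W_1(t)v\|_2\le C_0\,\omega(t)\Lambda(t)\|W(t)\|_2^{L-1}\le\frac{C_0\,\omega(t)}{L\gamma}\big(\|W(t+1)\|_2-\|W(t)\|_2\big).$$

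Summing and using $\|W(t)\|_2\to\infty$ yields $\|W_1(t)v\|_2=o(\|W(t)\|_2)$. Hence $\bar W_1v=0$. ∎

### B.2 Proof of Theorem 4

**Part 1 implies part 2.** Suppose a limit point $\bar W$ is robust on $n_+$ positive and $n_-$ negative examples. Then $\bar W_1$ separates all $n_+n_-$ pairs among them. Lemma 3 gives $\operatorname{rank}\bar W_1\le nk$, so $n_+n_-\le Cnk$. From $(n/2-n_+)(n/2-n_-)\ge0$ we obtain

$$n_++n_-\le\frac n2+\frac{2n_+n_-}n\le\frac n2+2Ck.$$

#### B.2.1 Part 1 for finite $p\ne2$

We find, for each pair $e$, its own direction in which $\nu_e$ can be shortened. We then show that the kernel of a low-rank matrix nearly contains most of these directions.

**One pair.** Let $X,Y$ be independent standard Gaussians. Put $S=X-Y$, $Z=S/\sqrt2$ and $\chi=(X^2-1)Y/\sqrt2$. Expressing $X$ and $Y$ through $Z$ and the independent variable $(X+Y)/\sqrt2$ gives $\mathbb E[\chi\mid Z]=(3Z-Z^3)/4$. Since $\mathbb E|Z|^{p+2}=(p+1)\mathbb E|Z|^p$,

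$$\frac{d}{d\tau}\mathbb E|S-\tau\chi|^p\Big|_{\tau=0}=-p\,\mathbb E\big[|S|^{p-1}\operatorname{sgn}(S)\chi\big]=\frac{p(p-2)\,2^{(p-1)/2}}4\,\mathbb E|Z|^p\ne0.$$

This also holds for $p=1$, because $\Pr(S=0)=0$. Fix $\tau\neq0$ such that

$$\rho_p:=\|S-\tau\chi\|_{L^p}/\|S\|_{L^p}<1.$$

**All pairs.** For $v\in\mathbb R^d$ write $|v|_p=d^{-1/p}\|v\|_p$. For $e=(a,b)$ define $\chi_e\in\mathbb R^d$ by

$$\chi_e(j)=\big(x_a^+(j)^2-1\big)\,x_b^-(j)/\sqrt2.$$

Fix an even integer $s\ge\max\{p,2\}$ and take $K=2s+1$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ and uniformly in $e$,

$$|\nu_e|_p=(1+o(1))\|S\|_{L^p},\qquad|\nu_e-\tau\chi_e|_p=(\rho_p+o(1))\|S\|_{L^p}.$$

Since $\rho>\rho_p$, there is a constant $\eta>0$ such that, for large $n$,

$$|\nu_e-\tau\chi_e|_p\le2\epsilon d^{-1/p}-\eta\quad\text{for all }e.\tag{8}$$

For fixed $j$, the variables $\chi_e(j)$ are orthonormal polynomials of degree three in independent Gaussians. Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that any polynomial $Q$ of degree at most three satisfies $\|Q\|_{L^s}\le(s-1)^{3/2}\|Q\|_{L^2}$. Hence $\mathbb E(\sum_ec_e\chi_e(j))^s\le(s-1)^{3s/2}\|c\|_2^s$.

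Let $T$ be the tensor with entries $d^{-1}\sum_j\chi_{e_1}(j)\cdots\chi_{e_s}(j)$. It has at most $n^{2s}$ entries, each of variance $O_s(1/d)$. So $\|T-\mathbb ET\|_F\le1$ with probability $1-o(1)$. On this event, for all $c$,

$$\Big|\sum_ec_e\chi_e\Big|_p\le\Big|\sum_ec_e\chi_e\Big|_s=\langle T,c^{\otimes s}\rangle^{1/s}\le H\|c\|_2,\qquad H=\big((s-1)^{3s/2}+1\big)^{1/s}.\tag{9}$$

**The kernel.** Let $U$ have rank $r$. The subspace $\{c:U\sum_ec_e\chi_e=0\}$ has codimension at most $r$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, and let $\mathbf 1_e$ denote a standard basis vector. Then $\sum_e\|\Pi\mathbf 1_e\|_2^2\le r$. So all but $(\tau H/\eta)^2r$ pairs satisfy $\|\Pi\mathbf 1_e\|_2\le\eta/(|\tau|H)$.

For such a pair, put $c=\mathbf 1_e-\Pi\mathbf 1_e$ and $v=\tau\sum_{e'}c_{e'}\chi_{e'}\in\ker U$. By (9), $|v-\tau\chi_e|_p\le\eta$. By (8), $\|\nu_e-v\|_p\le2\epsilon$. So $U$ does not separate $e$, and part 1 holds with $C=(\tau H/\eta)^2$.

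#### B.2.2 Part 1 for $p=\infty$

**Lemma 4.** *Let $p=\infty$ and $0\le\vartheta<2\epsilon$, and suppose $\|\nu_e\|_\infty\le\Delta'$ for all $e$. Suppose each coordinate $j$ satisfies $|\nu_e(j)|>\vartheta$ for at most $J$ pairs. Then a matrix of rank $r$ separates at most $J\Delta'r/(2\epsilon-\vartheta)$ pairs.*

*Proof.* Let $E$ be the set of separated pairs, and let $S_e=\{j:|\nu_e(j)|>\vartheta\}$. By (7) and duality, each $e\in E$ has a vector $w_e$ in the row space with $\|w_e\|_1=1$ and

$$2\epsilon<\langle w_e,\nu_e\rangle\le\vartheta+\Delta'\sum_{j\in S_e}|w_e(j)|.$$

Let $s_e$ equal $\operatorname{sgn}(w_e)$ on $S_e$ and zero elsewhere. The matrix $(\langle w_e,s_{e'}\rangle)_{e,e'\in E}$ has rank at most $r$. Its absolute row sums are at most $J$, so its eigenvalues have modulus at most $J$. Its trace is therefore at most $Jr$. Each diagonal entry exceeds $(2\epsilon-\vartheta)/\Delta'$, which proves the bound. ∎

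Put $\beta=\sqrt{\log d}$. Since $\rho>1/\sqrt2$, we can fix constants $\kappa<2$ and $\vartheta_0$ with $\sqrt2<\vartheta_0<\rho\kappa$. Fix an integer $s$ with $\vartheta_0^2/(2+2/s)>1$, and set $\vartheta=\vartheta_0\beta$.

The entries of each $\nu_e$ are independent $\mathcal N(0,2)$ variables. For $d\ge n$, Gaussian tail bounds give

$$\Pr(\Delta<\kappa\beta)\le n^2\exp\big(-d^{\,1-\kappa^2/4-o(1)}\big)=o(1),\qquad\Pr\Big(\max_e\|\nu_e\|_\infty>4\beta\Big)\le2n^2d^{-3}=o(1).$$

Suppose some coordinate $j$ has $|\nu_e(j)|>\vartheta$ for more than $2s^2$ pairs. More than $s^2$ of these differences have the same sign, say positive. Those pairs involve at least $s$ examples of one class, say the negative class. The positive example with the largest $j$-th entry then exceeds $s$ negative examples by more than $\vartheta$ in that coordinate. It therefore also exceeds their mean by more than $\vartheta$.

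For fixed indices, this last difference is $\mathcal N(0,1+1/s)$. A union bound over coordinates, indices and the four symmetric cases bounds the probability by

$$4d\,n^{s+1}\,d^{-\vartheta_0^2/(2+2/s)}.$$

This is $o(1)$ for $d\ge n^K$ when $K$ is large enough. Lemma 4 now applies with $J=2s^2$, $\Delta'=4\beta$ and $2\epsilon-\vartheta\ge(\rho\kappa-\vartheta_0)\beta$. It gives part 1 with $C=8s^2/(\rho\kappa-\vartheta_0)$. ∎

### B.3 Proof of Proposition 1

By (3), Lemma 4 applies with $\vartheta=2$, $\Delta'=6$ and $J=1$. A limit that is robust on all examples separates all $n^2/4$ pairs. With Lemma 3 this gives $n^2/4\le3nk$, so $k\ge n/12$.

For the converse, take $f(x;W)=\max_a\min_b(Wx)_{ab}$ with $W\in\mathbb R^{m^2\times d}$. Let $E$ be the matrix that deletes coordinate $0$. Then $f(\cdot;E)\ge1$ on every $B_a^+$ and $f(\cdot;E)\le-1$ on every $B_b^-$. Use the fixed adversarial examples

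$$z_{ab}^\pm=\tfrac12(x_a^++x_b^-)\pm e_{ab}.$$

By (3), $z_{ab}^+\in B_a^+$ and $z_{ab}^-\in B_b^-$. Each ball receives $m=n/2$ of these points.

The point $z_{ab}^\pm$ has entry $\pm1$ at $(a,b)$, entry $2$ in the rest of row $a$, and entry $-2$ in the rest of column $b$. So at $W=sE$ with $s>0$, the max–min equals $\pm s$ and is locally given by the entry $(a,b)$. All attacked margins equal $s$.

The negative gradient of the exponential loss summed over these examples is therefore

$$e^{-s}\sum_{a,b}\mathbf 1_{ab}\,(z_{ab}^+-z_{ab}^-)^T=2e^{-s}E.$$

Gradient descent from $E$ with a constant step size stays on this ray, and $s\to\infty$. The run is fitting, and its limit direction is robust on all examples. ∎
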